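\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,mathtools,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cay}{cay}

\title{On the Number of Sensors Required for Poly-Quadratic Detectability of Polytopic LPV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many freely chosen linear measurements a strictly polytopic discrete-time system with $n$ states and $N\geqslant 2$ vertices needs in order to be poly-quadratically detectable. A generic time-invariant system needs at most one. For independent Haar-distributed orthogonal vertices, the answer lies between $n/120$ and $\lceil n/3\rceil$ with probability tending to one as $n\to\infty$. For fixed $n$, it equals $\lceil n/3\rceil$ with probability tending to one as $N\to\infty$. Yet these systems almost surely admit a convergent polytopic observer with a single sensor. With high probability, the number also grows linearly for Gaussian vertices with entry variance $\sigma^2/n$, $\sigma>1$, and like $n^{1-1/N}$, for fixed $N$, for banks of oscillators with independent uniform frequencies.
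\end{abstract}

\section{Introduction}
A discrete-time linear time-invariant (LTI) system $x_{k+1}=Ax_k+Bu_k$, $y_k=Cx_k$, is detectable exactly when
\begin{equation}\label{eq:lti}
P-A^\top PA+C^\top C\succ 0
\end{equation}
has a solution $P\succ0$~\cite{Hespanha}. Because no observer gain appears in~\eqref{eq:lti}, it can be read as a requirement on the sensors, and it is a mild one. By the Hautus test, the least rank of a suitable $C$ is the largest geometric multiplicity of an eigenvalue of $A$ of modulus at least one; see~\cite{Zhou} for the analogous count for observability. Hence, one sensor suffices for almost every $A$, whatever its dimension.

In this note, we study the same count for linear parameter-varying (LPV) systems
\begin{equation}\label{eq:system}
x_{k+1}=A(p_k)x_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with state $x_k\in\mathbb{R}^n$ and a measured parameter $p_k$ that varies arbitrarily in a set $\mathbb{P}$.

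\begin{assum}\label{asm:poly}
The system~\eqref{eq:system} is strictly polytopic. That is, $A(p)=\sum_{i\in\mathcal{N}}\xi_i(p)A_i$ with $\mathcal{N}=\{1,\dots,N\}$, where $\xi$ maps $\mathbb{P}$ continuously into the unit simplex and attains each of its vertices.
\end{assum}

An observer with gains $L_k$ has the error dynamics
\begin{equation}\label{eq:error}
e_{k+1}=(A(p_k)+L_kC)e_k.
\end{equation}
Meijer, Dolk and Heemels~\cite{MDH} call~\eqref{eq:system} \emph{poly-Q detectable} if, for some gains that may depend on the whole parameter sequence,~\eqref{eq:error} has a poly-quadratic Lyapunov function $e^\top\sum_i\xi_i(p)P_i\,e$, see~\cite{Daafouz}. They prove that this is equivalent to the existence of $P_i\succ0$ with
\begin{equation}\label{eq:polyq}
P_i-A_i^\top P_jA_i+C^\top C\succ0\quad\text{for all }i,j\in\mathcal{N}.
\end{equation}
This test is again free of gains, so we can ask: \emph{what is the least rank of a matrix $C$ that passes it?}

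Earlier conditions for polytopic and switched systems, such as~\cite{Daafouz,LeeDullerud,LeeKhargonekar,Picchiotti}, take the input and output matrices as given. The conservatism of quadratic certificates has been measured through decay rates~\cite{AJPR}, and through specially constructed stable systems that need complicated certificates~\cite{AhmadiJungers}. We are not aware of earlier work on the least rank in~\eqref{eq:polyq}. The difficulty is that $C$ is free and that the $P_i$ may be arbitrarily ill-conditioned.

We prove a lower bound on this rank for all systems with orthogonal vertices, in terms of a mixing time (Theorem~\ref{thm:mixing}). We prove a second one for bounded vertices with many unstable eigenvalues and no nearly invariant subspace (Theorem~\ref{thm:general}). These bounds give the order of growth for the three random families in Table~\ref{tab:overview}. For sufficiently many random orthogonal vertices, we find the exact value $\lceil n/3\rceil$ (Theorems~\ref{thm:dense} and~\ref{thm:haar}). In each family, a number of sensors independent of $n$ is enough to recover the state.

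\medskip
\noindent{\bf Notation.} We write $\mathbb{N}=\{0,1,\dots\}$, $\imath^2=-1$ and $\log^+t=\max\{0,\log t\}$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\mathrm{O}(n)$ is the orthogonal group. For Hermitian $X$, $\nu(X)$ is the number of negative eigenvalues and $\cay(X)=(X-\imath I)(X+\imath I)^{-1}$ is the Cayley transform. For unitary $Z$, $\Theta(Z)$ is the sum of the arguments of the eigenvalues, each taken in $[0,2\pi)$. The word consisting of $h$ ones is $1^h$. We abbreviate ``globally uniformly asymptotically stable'' to GUAS, and ``with probability tending to one as $n\to\infty$'' to w.h.p.

\section{Sensor numbers and lossless systems}

\subsection{Sensor numbers}
We embed~\eqref{eq:polyq} in a family of tests, which will show how much a richer Lyapunov function can save.

\begin{defn}\label{dfn:number}
Let $h\in\mathbb{N}$. A matrix $C$ \emph{passes the test of order $h$} if there are $P_w\succ0$, $w\in\mathcal{N}^h$, with
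\begin{equation}\label{eq:test}
P_{i_1\cdots i_h}-A_{i_1}^\top P_{i_2\cdots i_{h+1}}A_{i_1}+C^\top C\succ0\quad\text{for all }i_1,\dots,i_{h+1}\in\mathcal{N}.
\end{equation}
The \emph{sensor number} $m_h$ is the least rank of such a matrix $C$.
\end{defn}

Order $0$ uses one common matrix $P$, and order $1$ is~\eqref{eq:polyq}. Thus, $m_1$ is the number of sensors required for poly-Q detectability. Higher orders correspond to path-dependent Lyapunov functions~\cite{LeeDullerud,LeeKhargonekar}.

By Finsler's lemma and a rescaling of the $P_w$, it is enough that~\eqref{eq:test} holds on $\ker C$, where the gain in~\eqref{eq:error} has no effect. Therefore, with fewer than $m_h$ sensors, no gain gives~\eqref{eq:error} a strictly decreasing quadratic Lyapunov function whose matrix is a function of $p_k,\dots,p_{k+h-1}$. Clearly, $m_{h+1}\leqslant m_h\leqslant n$. Deleting vertices, or restricting all vertices to a common invariant subspace, cannot increase $m_h$.

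For an index sequence $i_1,i_2,\dots$, we use the notation
\[
\Phi_k=A_{i_k}\cdots A_{i_1},\qquad w_k=i_{k+1}\cdots i_{k+h},\qquad G_\ell=\sum_{k=0}^{\ell-1}\Phi_k^\top C^\top C\Phi_k,
\]
with $\Phi_0=I$. Adding up~\eqref{eq:test} along the sequence gives, for $\ell\geqslant1$,
\begin{equation}\label{eq:chain}
P_{w_0}-\Phi_\ell^\top P_{w_\ell}\Phi_\ell+G_\ell\succ0,\qquad\text{where }\rank G_\ell\leqslant\ell\rank C.
\end{equation}

\subsection{Lossless systems}
\begin{defn}
The system~\eqref{eq:system} is \emph{lossless} if $A_i\in\mathrm{O}(n)$ for all $i\in\mathcal{N}$.
\end{defn}

For such systems, the Gramians $G_\ell$ yield both a solution of~\eqref{eq:test} and an observer. The latter uses the familiar damping gain.

\begin{lem}\label{lem:gramian}
Let the system~\eqref{eq:system} be lossless.
\begin{enumerate}
\item[(a)] If $G_{h+2}\succ0$ for all index sequences, then $C$ passes the test of order $h$.
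\item[(b)] If $C$ is a unit row vector and $G_n\succ0$ for all index sequences, then~\eqref{eq:error} is GUAS for the polytopic gain
\begin{equation}\label{eq:gain}
L_k=-A(p_k)C^\top .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(a) Take $P_{i_1\cdots i_h}=\kappa I-\sum_{k=0}^{h}\frac{h+1-k}{h+2}\Phi_k^\top C^\top C\Phi_k$, which is positive definite for large $\kappa$. The left-hand side of~\eqref{eq:test} then equals $G_{h+2}/(h+2)$.

(b) The error system has the vertices $F_i=A_i(I-C^\top C)$, and $\|F_ie\|^2=\|e\|^2-|Ce|^2$. If a product of $n$ of them preserves the norm of $e$, then $G_ne=0$ and hence $e=0$. So these finitely many products have norm less than one. Every $n$-step transition matrix of~\eqref{eq:error} is a convex combination of them.
\end{proof}

\begin{rem}
For lossless systems, a Lyapunov matrix that uses past instead of future parameters leads to the same sensor numbers. Such a choice replaces $A_{i_1}$ in~\eqref{eq:test} by $A_{i_a}$, for some $a\leqslant h+1$. The invertible substitution $P'_{i_1\cdots i_h}=A_{i_a}(P_{i_1\cdots i_h}+C^\top C)A_{i_a}^\top$ makes the inequalities for $a$ and $a+1$ congruent. Positive definiteness can be restored by adding the same multiple of $I$ to all matrices.
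\end{rem}

\subsection{Mixing notion}
For a lossless system, let $\mathcal{Z}\subseteq\mathbb{C}^{n\times n}$ be the space of matrices that commute with every $A_i$. It contains $I$ and is closed under $X\mapsto X^*$. Let $\mathcal{Z}^\perp$ be its orthogonal complement for the Frobenius inner product.

\begin{defn}
Let $s\geqslant1$ and $\lambda\in[0,1)$. A lossless system is \emph{$(s,\lambda)$-mixing} if there is a random product $W$ of at most $s$ vertex matrices such that
\[
\|\mathbb{E}[W^\top XW]\|_F\leqslant\lambda\|X\|_F\quad\text{for all }X\in\mathcal{Z}^\perp .
\]
\end{defn}

Every lossless system is $(s,1/2)$-mixing for some $s$. This follows from the mean ergodic theorem for the contraction $X\mapsto\frac1N\sum_iA_i^\top XA_i$, whose space of fixed points is $\mathcal{Z}$. When $\mathcal{Z}=\mathbb{C}I$ and $s=1$, the definition is essentially that of a quantum expander~\cite{Hastings}.

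\section{Main results}

\subsection{A lower bound for lossless systems}
Our first result says that fast mixing forces many sensors.

\begin{thm}\label{thm:mixing}
If the system~\eqref{eq:system} is lossless and $(s,\lambda)$-mixing, then
\begin{equation}\label{eq:mixing}
m_h\geqslant\frac{(1-\lambda)\,n}{2\pi(s+2h)}\quad\text{for all }h\in\mathbb{N}.
\end{equation}
\end{thm}

We turn a Lyapunov matrix into a unitary matrix that nearly commutes with the vertices, and then move this unitary matrix into $\mathcal{Z}^\perp$. The plan is borrowed from spectral geometry, where Hersch~\cite{Hersch} and Yang and Yau~\cite{YangYau} balance a test map by a M\"obius transformation and control its energy by its degree. Here the role of the degree is played by the rank of $C$. The balancing is done by a gradient flow, in the spirit of Kempf and Ness~\cite{KempfNess}.

\begin{proof}
Let $C$ have rank $m$ and satisfy~\eqref{eq:test}, and put $P=P_{1^h}$. We may assume $m\leqslant n/2$, since otherwise~\eqref{eq:mixing} holds trivially. Let $W=A_{j_\ell}\cdots A_{j_1}$ with $1\leqslant\ell\leqslant s$. Applying~\eqref{eq:chain} to the sequences $1^{h+1}$ and $1^hj_1\cdots j_\ell1^h$ gives
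\begin{equation}\label{eq:inertia}
\nu(P-A_1^\top PA_1)\leqslant m,\qquad \nu\big(P-(WA_1^h)^\top P(WA_1^h)\big)\leqslant(s+h)m .
\end{equation}
These bounds come from finitely many strict inequalities, so they persist under small complex Hermitian perturbations of $P$.

\underline{Nonsingularity:} If $x\in\mathbb{C}^n$ is an eigenvector of $A_1$, then $x^*(P-A_1^\top PA_1)x=0$, so $Cx\neq0$ by~\eqref{eq:test}. Hence, each eigenspace of $A_1$ has dimension at most $m\leqslant\lfloor n/2\rfloor$. Order an orthonormal eigenbasis so that equal eigenvalues are consecutive, and let $X$ shift it cyclically by $\lfloor n/2\rfloor$ places. Each basis vector is sent to one with a different eigenvalue, so $X-A_1^\top XA_1$ is invertible. The polynomial $\det(X-A_1^\top XA_1)$ is therefore nonzero on $\mathbb{C}^{n\times n}$, and it cannot vanish on an open set of Hermitian matrices. After a small perturbation, $P$ is Hermitian, satisfies~\eqref{eq:inertia}, and makes $P-A_1^\top PA_1$ invertible.

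\underline{Balancing:} Let $H=H(U)$ be the orthogonal projection of $U$ onto $\mathcal{Z}$, and consider
\[
\dot U=UH^*U-H,\qquad U(0)=\cay(P).
\]
For unitary $U$, the matrix $U^*\dot U=H^*U-U^*H$ is skew-Hermitian. Thus, the solution stays unitary and exists for all $t\geqslant0$.

Fix any product $M$ of vertex matrices, and put $V=M^\top UM$ and $D=U-V$. Since $H$ and $H^*$ commute with $M$, we have $\dot V=VH^*V-H$, and so
\begin{equation}\label{eq:flow}
\dot D=VH^*D+DH^*U .
\end{equation}
Hence, $D(t)=Y_1(t)D(0)Y_2(t)$, where $\dot Y_1=VH^*Y_1$, $\dot Y_2=Y_2H^*U$ and $Y_1(0)=Y_2(0)=I$. Both factors are invertible, so $\rank D$ is constant. The multiplicity of the eigenvalue $1$ of $UV^*$ is then constant, which makes $\Theta(UV^*)$ continuous in $t$. As $\det(UV^*)=1$, this function takes values in $2\pi\mathbb{Z}$ and is constant. Using $|e^{\imath\theta}-1|\leqslant\theta$, and Lemma~\ref{lem:souriau} at $t=0$, we obtain
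\begin{equation}\label{eq:almost}
\|U-M^\top UM\|_1\leqslant\Theta(UV^*)=2\pi\,\nu(P-M^\top PM)\quad\text{for all }t\geqslant0 .
\end{equation}

Now take $M=A_1$. Then $D(0)$ is invertible by~\eqref{eq:cayley} and the previous step, and~\eqref{eq:flow} gives
\[
\frac{\mathrm d}{\mathrm dt}\log|\det D|=\operatorname{Re}\tr(VH^*+H^*U)=2\|H\|_F^2 .
\]
Since $|\det D|\leqslant2^n$, we conclude that $\int_0^\infty\|H\|_F^2\,\mathrm dt<\infty$. So $H\to0$ along a sequence of times. Let $\bar U$ be a limit point of $U$ along that sequence. It is unitary and belongs to $\mathcal{Z}^\perp$. By~\eqref{eq:almost},
\[
d(M)\coloneqq\|\bar U-M^\top\bar UM\|_1\leqslant2\pi\,\nu(P-M^\top PM)
\]
for every product $M$ of vertex matrices.

\underline{Averaging:} For orthogonal matrices, $d(M_1M_2)\leqslant d(M_1)+d(M_2)$ and $d(M^{-1})=d(M)$. Therefore,~\eqref{eq:inertia} yields
\[
d(W)\leqslant d(WA_1^h)+h\,d(A_1)\leqslant2\pi(s+2h)m,
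\]
and this bound is trivial for the empty product. For the random product $W$ in the definition of mixing, on the other hand,
\[
\mathbb{E}\,d(W)\geqslant\operatorname{Re}\tr\big(\bar U^*(\bar U-\mathbb{E}[W^\top\bar UW])\big)\geqslant(1-\lambda)\|\bar U\|_F^2=(1-\lambda)n .
\]
The two estimates together give~\eqref{eq:mixing}.
\end{proof}

To compare with the LTI case, let $N=1$ and let $A_1$ consist of $n/r$ copies of the cyclic shift of length $r\geqslant2$. Averaging over its powers shows that the system is $(r-1,0)$-mixing. Theorem~\ref{thm:mixing} gives $m_0\geqslant n/(2\pi(r-1))$, while the Hautus test gives $m_0=n/r$. So the constant in~\eqref{eq:mixing} cannot be improved by more than a factor $2\pi$.

\subsection{A sharp bound for many vertices}
When the vertices are spread over $\mathrm{O}(n)$, a maximum principle gives the best possible constant.

\begin{thm}\label{thm:dense}
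For all $n\geqslant1$ and $h\in\mathbb{N}$, there is $\varepsilon>0$ with the following property. If $A_i^\top A_i\succcurlyeq I$ for all $i\in\mathcal{N}$, and $\{A_i\}_{i\in\mathcal{N}}$ is within Hausdorff distance $\varepsilon$ of $\mathrm{O}(n)$, then $m_h\geqslant\lceil n/(h+2)\rceil$.
\end{thm}
\begin{proof}
Otherwise, there is a sequence of systems with $A_i^\top A_i\succcurlyeq I$ whose Hausdorff distances to $\mathrm{O}(n)$ tend to zero, and each of which satisfies~\eqref{eq:test} with a matrix $C$ of the same rank $m$, where $(h+2)m\leqslant n-1$. We suppress the sequence index and pass to subsequences freely.

\underline{Choice of a word:} For $v\in\mathcal{N}^h$, let $q_v(x)=x^\top P_vx/\|x\|^2$. Since $\|A_ix\|\geqslant\|x\|$,~\eqref{eq:test} gives
\begin{equation}\label{eq:rayleigh}
q_{i_1\cdots i_h}(x)>q_{i_2\cdots i_{h+1}}(A_{i_1}x)\quad\text{for }0\neq x\in\ker C .
\end{equation}
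Let $\mathcal{K}_v$ be the space of initial states whose unforced outputs under the word $v$ vanish at the times $0,\dots,h$. Its dimension is at least $n-(h+1)m\geqslant1$. Choose a word $w$ for which the oscillation (maximum minus minimum) of $q_w$ on $\mathcal{K}_w\setminus\{0\}$ is largest, and call this oscillation $\omega$. Let $a,b\in\mathcal{K}_w$ be unit vectors with $q_w(b)-q_w(a)=\omega$. For every $v$, subtracting a suitable multiple of $I$ from $P_v$ leaves a form of norm at most $\omega$ on $\mathcal{K}_v$. Hence,
\begin{equation}\label{eq:lipschitz}
|q_v(x)-q_v(x')|\leqslant2\omega\|x-x'\|\quad\text{for all unit vectors }x,x'\in\mathcal{K}_v .
\end{equation}

\underline{Choice of a vertex:} Consider unforced trajectories $x_0,\dots,x_{2h+1}$ under the index sequence $w\,j\,w$, where $j$ is still to be chosen. Note that $x_{h+1}=A_jx_h$ and $w_0=w_{h+1}=w$. Let $t\in\{0,\dots,h\}$. The outputs at the times $t,\dots,h$ vanish when $x_h$ lies in a subspace $\mathcal{E}_t$ of codimension at most $(h+1-t)m$. Those at the times $h+1,\dots,h+1+t$ vanish when $x_{h+1}$ lies in a subspace $\mathcal{F}_t$ of codimension at most $(t+1)m$. Neither subspace depends on $j$. Each $\mathcal{F}_t$ contains $b$, and each $\mathcal{E}_t$ contains the state $z$ reached at time $h$ from $x_0=a$. Shrink the subspaces, keeping $z$ and $b$ in them, until they have exactly the stated codimensions.

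We may assume that the $h$ vertex matrices in $w$ converge to orthogonal matrices, and that $a,b,z,\mathcal{E}_t,\mathcal{F}_t$ converge. We mark the limits by bars. Then $\bar z$ and $\bar b$ are unit vectors. Draw $O$ uniformly among the orthogonal matrices with $O\bar z=\bar b$. Inside $\bar b^\perp$, the subspace $O(\bar{\mathcal{E}}_t\cap\bar z^\perp)$ is uniformly distributed. Its codimension and that of $\bar{\mathcal{F}}_t\cap\bar b^\perp$ add up to $(h+2)m\leqslant n-1$. So we can fix an $O$ with
\[
O\bar z=\bar b,\qquad O\bar{\mathcal{E}}_t+\bar{\mathcal{F}}_t=\mathbb{R}^n\quad\text{for all }t\in\{0,\dots,h\}.
\]
Choose $j$ in each system so that $A_j\to O$. Transversal intersections vary continuously, so there are vectors $z_t\in\mathcal{E}_t\cap A_j^{-1}\mathcal{F}_t$ with $z_t\to\bar z$.

\underline{Contradiction:} Let $x^{(t)}$ be the trajectory with $x^{(t)}_h=z_t$. Its outputs vanish at the times $t,\dots,t+h+1$. Hence, $x^{(t)}_t\in\mathcal{K}_{w_t}$ and $x^{(t)}_{t+1}\in\mathcal{K}_{w_{t+1}}$, and~\eqref{eq:rayleigh} gives
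\[
q_{w_t}\big(x^{(t)}_t\big)>q_{w_{t+1}}\big(x^{(t)}_{t+1}\big),\qquad t=0,\dots,h .
\]
All $h+1$ trajectories converge to one trajectory of unit vectors, which equals $\bar a$ at time $0$ and $\bar b$ at time $h+1$. Add the inequalities, and apply~\eqref{eq:lipschitz}, after normalization, to the pairs $(a,x_0^{(0)})$, $(x_t^{(t-1)},x_t^{(t)})$ for $1\leqslant t\leqslant h$, and $(x^{(h)}_{h+1},b)$. This gives $q_w(a)>q_w(b)-\delta\omega$ with $\delta\to0$. Thus, $\omega<\delta\omega$, which is impossible once $\delta\leqslant1$.
\end{proof}

\subsection{Random lossless systems}
We can now answer the question of the introduction for typical lossless systems.

\begin{thm}\label{thm:haar}
Let $N\geqslant2$, and let $A_1,\dots,A_N$ be independent and Haar distributed on $\mathrm{O}(n)$.
\begin{enumerate}
\item[(a)] Almost surely, the single sensor $C=(1,0,\dots,0)$ with the gain~\eqref{eq:gain} makes~\eqref{eq:error} GUAS.
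\item[(b)] W.h.p., simultaneously for all $h\in\mathbb{N}$,
\[
\frac{n}{20(h+5)}\leqslant m_h\leqslant\Big\lceil\frac{n}{h+2}\Big\rceil .
\]
The upper bound holds almost surely for every $n$.
\item[(c)] For fixed $n$ and $h$, the probability that $m_h=\lceil n/(h+2)\rceil$ tends to one as $N\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
\underline{Upper bounds:} For $\ell\geqslant1$, let $C$ measure the $\lceil n/\ell\rceil$ coordinates $1,\ell+1,2\ell+1,\dots$. If every $A_i$ is the cyclic shift, up to the signs of its entries, then each coordinate is measured within $\ell$ consecutive times. So $G_\ell\succ0$ for all index sequences. By choosing the signs, we find such a tuple in every connected component of $\mathrm{O}(n)^N$. Each $\det G_\ell$ is real analytic, and is therefore almost surely nonzero. Lemma~\ref{lem:gramian} gives (a) for $\ell=n$, and the upper bound in (b) for $\ell=h+2$.

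\underline{Lower bounds:} For (b), keep only $A_1$ and $A_2$, and let $W$ be a product of ten independent uniform choices among them. Matrices in $\mathcal{Z}^\perp$ have trace zero. By Lemma~\ref{lem:free} and $11/32<0.35$, the system is w.h.p.\ $(10,0.35)$-mixing. Theorem~\ref{thm:mixing} gives $m_h\geqslant0.65\,n/(4\pi(h+5))\geqslant n/(20(h+5))$. For (c), the vertices are $\varepsilon$-dense in $\mathrm{O}(n)$ with probability tending to one as $N\to\infty$, so Theorem~\ref{thm:dense} applies.
\end{proof}

With many vertices, a common quadratic Lyapunov function thus needs $\lceil n/2\rceil$ sensors and a poly-quadratic one needs $\lceil n/3\rceil$. Already for two vertices, the observer in (a) w.h.p.\ has no path-dependent quadratic Lyapunov function with $h<n/20-5$. Its gain nevertheless has the simplest form considered in~\cite{MDH}: it is polytopic and depends on $p_k$ alone. We make no claim that its decay rate is uniform in $n$. The gap is not confined to exactly lossless systems.

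\begin{cor}\label{cor:open}
For every $n$, there are $N$ and a nonempty open set of tuples in $(\mathbb{R}^{n\times n})^N$ on which $m_1=\lceil n/3\rceil$, while one sensor with the gain~\eqref{eq:gain} makes~\eqref{eq:error} GUAS.
\end{cor}
\begin{proof}
Let $\varepsilon$ be as in Theorem~\ref{thm:dense} for $h=1$. Take an $\varepsilon/2$-dense orthogonal tuple with the almost-sure properties established in the proof of Theorem~\ref{thm:haar}, and multiply it by a number slightly larger than one. All nearby tuples satisfy the hypotheses of Theorem~\ref{thm:dense}. The inequalities~\eqref{eq:polyq} and the norm bounds in the proof of Lemma~\ref{lem:gramian}(b) are strict, so they persist.
\end{proof}

One might expect the effect to disappear when the vertices commute. It does not, but the exponent changes. We show this for uncoupled oscillators whose frequencies depend on the vertex.

\begin{thm}\label{thm:oscillators}
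Fix $N\geqslant2$ and let $n$ be even. Let each $A_i$ be block diagonal, with planar rotations through angles $\theta_{ia}$, $a=1,\dots,n/2$, as blocks, where all angles are independent and uniform on $[0,2\pi)$. Then, w.h.p.,
\[
\frac{n^{1-1/N}}{126N}\leqslant m_1\leqslant N\lceil n^{1/N}\rceil^{N-1}.
\]
Almost surely, one sensor with the gain~\eqref{eq:gain} makes~\eqref{eq:error} GUAS.
\end{thm}
\begin{proof}
\underline{Lower bound:} In a joint orthonormal eigenbasis, the vectors of eigenvalue arguments are $\pm\theta_a$, where $\theta_a=(\theta_{ia})_{i\in\mathcal{N}}$. Use the maximum metric on the torus, and put $\delta=\pi/(2n^{1/N})$. Keep block $a$ if $\theta_a$ is at distance at least $\delta$ from $-\theta_a$ and from all $\pm\theta_{a'}$ with $a'<a$. Given the earlier blocks, block $a$ is discarded with probability at most $n(\delta/\pi)^N\leqslant1/4$. So w.h.p.\ at least half of the blocks are kept, and we restrict the system to them.

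Let $r=\lceil4n^{1/N}\rceil$ and $W=A_1^{k_1}\cdots A_N^{k_N}$, with the $k_i$ independent and uniform on $\{0,\dots,r-1\}$. In the joint eigenbasis, each $X\in\mathcal{Z}^\perp$ has zero diagonal. Averaging $W^\top XW$ multiplies an off-diagonal entry by $\prod_i\frac1r\sum_{k<r}e^{\imath k\Delta_i}$, where $\Delta_i\in[-\pi,\pi]$ and some $|\Delta_i|$ is at least $\delta$. This factor has modulus at most $1/(r\sin(\delta/2))\leqslant\pi/(r\delta)\leqslant1/2$. The restricted system is therefore $(s,1/2)$-mixing with $s=N(r-1)$. As $s+2\leqslant5Nn^{1/N}$, Theorem~\ref{thm:mixing} gives $m_1\geqslant n^{1-1/N}/(40\pi N)$.

\underline{Upper bound:} Now let $r=\lceil n^{1/N}\rceil$ and $g=(1,0,1,0,\dots)^\top$. Let $\Gamma\subseteq\{0,\dots,r-1\}^N$ consist of the $n$ vectors $\alpha$ with $\sum_i\alpha_ir^{i-1}<n$, and put $v_\alpha=A_1^{\alpha_1}\cdots A_N^{\alpha_N}g$. If $A_1$ has distinct eigenvalues and $A_i=A_1^{r^{i-1}}$, the $v_\alpha$, $\alpha\in\Gamma$, form a Krylov basis. By analyticity, they form a basis almost surely.

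Let $C$ measure the coordinates, in this basis, of those $\alpha$ that leave $\Gamma$ when some entry is increased by one. For each $i$, every line in direction $i$ contains at most one point that leaves $\Gamma$ in that direction. So $\rank C\leqslant Nr^{N-1}$. On $\ker C$, every $A_i$ halves the positive-definite form $\sum_\alpha2^{-(\alpha_1+\dots+\alpha_N)}x_\alpha^2$, where $x=\sum_\alpha x_\alpha v_\alpha$. Thus, $m_1\leqslant m_0\leqslant Nr^{N-1}$.

\underline{One sensor:} For $C=g^\top/\|g\|$, we have $G_n\succ0$ when all $A_i$ are equal and have distinct eigenvalues. By analyticity, Lemma~\ref{lem:gramian}(b) applies almost surely.
\end{proof}

\subsection{Unstable systems}
The proof of Theorem~\ref{thm:mixing} relies on orthogonality. For general vertices, strict instability allows a different argument, which first bounds the condition number of the Lyapunov matrix on most of the state space.

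\begin{thm}\label{thm:general}
For all $N\geqslant1$, $R\geqslant2$ and $\gamma,\eta\in(0,1]$, there is $c>0$ such that $m_h\geqslant cn/(h+1)$ for all $n$ and $h$, whenever
\begin{enumerate}
\item[(i)] $\|A_i\|\leqslant R$ for all $i\in\mathcal{N}$;
\item[(ii)] the eigenvalues $\mu_1,\dots,\mu_n$ of $A_1$ satisfy $\sum_k\log^+|\mu_k|\geqslant\eta n$;
\item[(iii)] $\frac1N\sum_i\|(I-\Pi)A_i\Pi\|_F^2\geqslant\gamma k(n-k)/n$ for all $k$ and all orthogonal projectors $\Pi$ of rank $k$ on $\mathbb{R}^n$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $C$ have rank $m$ and satisfy~\eqref{eq:test}. By (ii), $m\geqslant1$. Put
\[
\epsilon=\frac{\eta}{8\log R}<\frac12,\qquad\beta=\frac{\gamma\epsilon}{8R^2},\qquad\kappa=\Big(\frac{4}{\gamma\epsilon}\Big)^{\lceil2/\beta\rceil}.
\]
We will take $c\leqslant\beta$, so we may assume $m\leqslant\beta n$. In particular, $\beta n\geqslant1$. Let $\bar P=N^{-h}\sum_wP_w$ have the eigenvalues $\tau_1\leqslant\dots\leqslant\tau_n$, and let $\Pi_k$ project onto the first $k$ vectors of a corresponding orthonormal eigenbasis.

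\underline{Conditioning:} Averaging~\eqref{eq:test} over all indices gives $\frac1N\sum_iA_i^\top\bar PA_i\preccurlyeq\bar P$ on $\ker C$. For $k<l$ and a unit vector $x\in\im\Pi_k\cap\ker C$, this implies $\frac1N\sum_i\|(I-\Pi_l)A_ix\|^2\leqslant\tau_k/\tau_l$. The subspace $\im\Pi_k\cap\ker C$ has codimension at most $m$ in $\im\Pi_k$, and $\Pi_l-\Pi_k$ has rank $l-k$. Hence, by (i),
\[
\frac1N\sum_i\|(I-\Pi_k)A_i\Pi_k\|_F^2\leqslant R^2(l-k+m)+n\,\tau_k/\tau_l .
\]
If $\epsilon n\leqslant k\leqslant(1-\epsilon)n$, the left-hand side is at least $\gamma\epsilon n/2$ by (iii). If also $l-k\leqslant\beta n$, it follows that $\tau_k/\tau_l\geqslant\gamma\epsilon/4$. We can go from $a=\lceil\epsilon n\rceil$ to $b=\lceil(1-\epsilon)n\rceil$ in at most $\lceil2/\beta\rceil$ such steps, because $\lfloor\beta n\rfloor\geqslant\beta n/2$. Thus, $\tau_b\leqslant\kappa\tau_a$.

\underline{Volume growth:} Let $\ell=\max\{h,\lceil2\log(N^h\kappa)/\eta\rceil\}$. Apply~\eqref{eq:chain} to the sequences $1^\ell w$ and average over $w\in\mathcal{N}^h$. The matrix $G_\ell$ does not depend on $w$, so
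\[
(A_1^\ell)^\top\bar PA_1^\ell\preccurlyeq P_{1^h}\preccurlyeq N^h\bar P\quad\text{on }\ker G_\ell .
\]
For $x\in\im\Pi_b\cap\ker G_\ell$, we get $\|(I-\Pi_{a-1})A_1^\ell x\|^2\leqslant N^h\kappa\|x\|^2$. So at most $(a-1)+(n-b)+\ell m\leqslant2\epsilon n+\ell m$ singular values of $A_1^\ell$ exceed $(N^h\kappa)^{1/2}$, and none exceeds $R^\ell$. By (ii) and Weyl's inequalities between products of eigenvalues and of singular values,
\[
\ell\eta n\leqslant(2\epsilon n+\ell m)\,\ell\log R+\tfrac n2\log(N^h\kappa)\leqslant\tfrac12\ell\eta n+\ell^2m\log R .
\]
Hence, $m\geqslant\eta n/(2\ell\log R)$. Finally, $\ell/(h+1)$ is bounded in terms of $N,R,\gamma,\eta$.
\end{proof}

Gaussian vertices satisfy these hypotheses. We check (iii) by a net argument of the kind used by Szarek~\cite{Szarek90}. Part (b) below is a polytopic analogue of the generic observability of systems with more outputs than inputs~\cite{GauthierKupka}.

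\begin{cor}\label{cor:gauss}
Let $N\geqslant2$ and $\sigma>1$, and let all entries of $A_1,\dots,A_N$ be independent centered Gaussian variables of variance $\sigma^2/n$.
\begin{enumerate}
\item[(a)] There is $c(\sigma)>0$ such that, w.h.p., $m_h\geqslant c(\sigma)n/(h+1)$ for all $h\in\mathbb{N}$.
\item[(b)] Let $n\geqslant N$ and let $C$ measure the last $N$ coordinates. Almost surely, for all known input and parameter sequences, $y_0,\dots,y_{n-1}$ determine $x_0$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Keep only $A_1$ and $A_2$. By Lemma~\ref{lem:gauss}, (i) and (ii) hold w.h.p., with $R=3\sigma$ and some $\eta$ that depends on $\sigma$ only. For (iii), fix $0<k<n$ and put $D=k(n-k)$ and $f(\Pi)=(\sum_{i=1,2}\|(I-\Pi)A_i\Pi\|_F^2)^{1/2}$. For fixed $\Pi$, the variable $nf(\Pi)^2/\sigma^2$ is chi-squared with $2D$ degrees of freedom. By Chernoff's bound, it is at most $2Dt$ with probability at most $(et)^D$.

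Two projectors of rank $k$ differ by a matrix of rank at most $2\min\{k,n-k\}\leqslant4D/n$. So $\|\Pi-\Pi'\|\leqslant\delta$ implies $\|\Pi-\Pi'\|_F\leqslant2\delta\sqrt{D/n}$ and, under (i), $|f(\Pi)-f(\Pi')|\leqslant17\sigma\delta\sqrt{D/n}$. If (i) holds and some $\Pi$ has $f(\Pi)\leqslant\sigma\delta\sqrt{D/n}$, then some point $\Pi'$ of the net in Lemma~\ref{lem:net} has $f(\Pi')\leqslant18\sigma\delta\sqrt{D/n}$. This has probability at most $(c_0/\delta)^D(162e\delta^2)^D$, which is at most $2^{-D}\leqslant2^{1-n}$ for a small absolute constant $\delta$. Summing over $k$ shows that (iii) holds w.h.p.\ with $\gamma=\delta^2/2$. Theorem~\ref{thm:general} now applies.

(b) Allow complex vertices, and allow any nonzero vector in $\mathbb{C}^N$ in place of each $\xi(p_k)$. For zero input, the equations $y_0=\dots=y_{n-1}=0$ are homogeneous in $x_0$ and in each weight vector. By the main theorem of elimination theory, the tuples $(A_i)$ for which they have a solution with $x_0\neq0$ form an algebraic set. It remains to find one tuple outside this set. Identify states with polynomials in $\zeta$ of degree less than $n$, and let $A_i$ be multiplication by $\zeta^i$ modulo $\zeta^n$. A nonzero state with zero output has degree less than $n-N$, and its successor has strictly larger degree. So $n$ consecutive zero outputs are impossible.
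\end{proof}

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\hline
Random vertices & Poly-Q detectability ($m_1$) & Enough to recover the state\\
\hline
Orthogonal, $n\to\infty$ & between $n/120$ and $\lceil n/3\rceil$ & $1$ (polytopic observer)\\
Orthogonal, $n$ fixed, $N\to\infty$ & exactly $\lceil n/3\rceil$ & $1$ (polytopic observer)\\
Oscillators, $N$ fixed, $n\to\infty$ & of order $n^{1-1/N}$ & $1$ (polytopic observer)\\
Gaussian, $\sigma>1$, $n\to\infty$ & of order $n$ & $N$ (exact reconstruction)\\
\hline
\end{tabular}
\caption{Numbers of sensors for $N\geqslant2$. The middle column holds with probability tending to one in the stated limit, and the last column holds almost surely.}
\label{tab:overview}
\end{table}

\subsection{Actuators}
The system~\eqref{eq:system} is \emph{poly-Q stabilizable}~\cite{MDH} if some linear state feedback, whose gain may depend on the whole parameter sequence, gives the closed loop a poly-quadratic Lyapunov function. No duality with poly-Q detectability is obtained in~\cite{MDH}, where the necessary and the sufficient vertex conditions differ. For lossless systems, this gap closes.

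\begin{prop}\label{prop:dual}
A lossless system~\eqref{eq:system} is poly-Q stabilizable if and only if $B^\top$ passes the test of order $1$ for the vertices $A_i^\top$.
\end{prop}
\begin{proof}
\underline{Sufficiency:} Let $P_i\succ0$ satisfy $P_j-A_jP_iA_j^\top+BB^\top\succ0$ for all $i,j$. Put $X_i=P_i$ and $S_j=A_j^\top(P_j+BB^\top)A_j-\epsilon I$. For small $\epsilon>0$, we have $S_j\succ P_i$ for all $i,j$. The matrix in Lemma~\ref{lem:mdh}(b) is then
\[
\begin{bmatrix}P_i&P_i\\P_i&P_i\end{bmatrix}+\begin{bmatrix}\epsilon I&0\\0&S_j-P_i\end{bmatrix}\succ0 .
\]

\underline{Necessity:} Take $S_i$ from Lemma~\ref{lem:mdh}(a), and put $P_i=A_iS_iA_i^\top-BB^\top+\kappa I$ with $\kappa$ large. Then $P_i\succ0$ and $P_j-A_jP_iA_j^\top+BB^\top=A_j(S_j-A_iS_iA_i^\top+BB^\top)A_j^\top\succ0$.
\end{proof}

The distributions in Theorems~\ref{thm:haar} and~\ref{thm:oscillators} are invariant under transposition. Their bounds on $m_1$ therefore also hold for the least number of actuators that gives poly-Q stabilizability.

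\section{Conclusions}
The poly-Q detectability test resembles its LTI counterpart, but it can ask for far more sensors. For two random orthogonal or unstable Gaussian vertices, it w.h.p.\ requires a number proportional to the state dimension, however the sensors are chosen. For many random orthogonal vertices, the proportion is one third. We have not determined the exact proportion for fixed $N$ as $n\to\infty$, and our actuator counts cover lossless systems only.

\appendix
\section{Existing technical lemmas}
The first lemma is a special case of Souriau's formula for the Maslov index. We include a short proof in matrix notation.

\begin{lem}[\cite{Souriau}]\label{lem:souriau}
For Hermitian $P$ and $Q$,
\begin{equation}\label{eq:cayley}
\cay(P)-\cay(Q)=2\imath(P+\imath I)^{-1}(P-Q)(Q+\imath I)^{-1}.
\end{equation}
If $P$ and $Q$ are similar, then $\Theta(\cay(P)\cay(Q)^*)=2\pi\,\nu(P-Q)$.
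\end{lem}
\begin{proof}
The identity follows from $\cay(X)=I-2\imath(X+\imath I)^{-1}$. For $t\in[0,1]$, put $Q_t=tQ$, $P_t=P-Q+Q_t$ and $Z_t=\cay(P_t)\cay(Q_t)^*$. By~\eqref{eq:cayley}, the eigenvalue $1$ of $Z_t$ has constant multiplicity. Hence, $\Theta(Z_t)-2\tr\arctan P_t+2\tr\arctan Q_t$ is continuous. It lies in $2\pi\mathbb{Z}$, as one sees by taking determinants in $\cay(X)=-\exp(2\imath\arctan X)$. So it is constant. Its value is $2\pi\,\nu(P-Q)$ at $t=0$ and $\Theta(Z_1)$ at $t=1$.
\end{proof}

\begin{lem}[\cite{BordenaveCollins,Haagerup}]\label{lem:free}
Let $A_1,A_2$ be independent and Haar distributed on $\mathrm{O}(n)$, let $\Psi(X)=\frac12(A_1^\top XA_1+A_2^\top XA_2)$, and fix $s\geqslant1$. As $n\to\infty$, the Frobenius-induced norm of $\Psi^s$ on the complex matrices of trace zero converges in probability to $\|(\frac12(u_1+u_2))^s\|$, where $u_1,u_2$ are the generators of the free group in its regular representation. This limit is at most $(s+1)2^{-s/2}$.
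\end{lem}

The convergence is the orthogonal case of the strong asymptotic freeness theorem of~\cite{BordenaveCollins} (Theorem~2, Corollary~3 and Section~3.5), applied to $A_i\otimes A_i$. The bound on the limit is Haagerup's inequality~\cite{Haagerup} for the uniform distribution on $2^s$ reduced words of length $s$.

\begin{lem}[\cite{DavidsonSzarek,TaoVu}]\label{lem:gauss}
Let $A\in\mathbb{R}^{n\times n}$ have independent centered Gaussian entries of variance $\sigma^2/n$. Then $\|A\|\leqslant3\sigma$ w.h.p., and the empirical distribution of the eigenvalues of $A$ converges in probability to the uniform distribution on the disc of radius $\sigma$.
\end{lem}

\begin{lem}[\cite{Szarek82}]\label{lem:net}
There is an absolute constant $c_0$ such that, for $0<k<n$ and $\delta\in(0,1]$, the orthogonal projectors of rank $k$ on $\mathbb{R}^n$ have a $\delta$-net in the spectral norm with at most $(c_0/\delta)^{k(n-k)}$ elements.
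\end{lem}

\begin{lem}[{\cite[Corollary~1 and Theorem~3]{MDH}}]\label{lem:mdh}
Let Assumption~\ref{asm:poly} hold.
\begin{enumerate}
\item[(a)] If~\eqref{eq:system} is poly-Q stabilizable, there are $S_i\succ0$ with $S_j-A_iS_iA_i^\top+BB^\top\succ0$ for all $i,j\in\mathcal{N}$.
\item[(b)] If there are symmetric $S_i$ and square $X_i$ such that
\[
\begin{bmatrix}X_i+X_i^\top-A_iS_iA_i^\top+BB^\top&X_i^\top\\X_i&S_j\end{bmatrix}\succ0\quad\text{for all }i,j\in\mathcal{N},
\]
then~\eqref{eq:system} is poly-Q stabilizable.
\end{enumerate}
\end{lem}

\end{document}
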